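\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{The Hexagonal Lattice Is the Worst Case: Exact Safe Carrier Sensing Ranges in Planar Wireless Networks with Uniform Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carrier sensing keeps concurrent senders a minimum distance apart, and its design depends on how much interference such senders can cause. Analyses of CSMA often assume that the hexagonal lattice is the worst case. We prove this assumption for senders of equal power in the plane. For every path-loss exponent $\alpha>2$ and every link length below the sensing range, the lattice is the unique arrangement that maximizes the interference at a worst-placed receiver. The same holds for every gain that is a completely monotone function of squared distance and has a finite, nonzero lattice sum. The proof folds an arbitrary arrangement into a sector of the lattice and applies a comparison argument for the heat equation. From it we determine exactly the smallest common sensing range that is safe under the physical interference model, for data-only traffic, slotted acknowledgements and asynchronous acknowledgements. For $2<\alpha\le4$ we also obtain the exact worst-case outage probability of a data packet under Rayleigh fading.
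\end{abstract}

\section{Introduction}\label{sec:intro}
Whether a wireless transmission succeeds depends on all other transmissions in the network. In the physical interference model \cite{gupta}, their powers add up at the receiver, and the signal to interference and noise ratio (SINR) has to reach a threshold. A sender cannot evaluate this sum before it transmits. Distributed protocols therefore use carrier sensing, which enforces a pairwise condition: no two concurrent senders are closer than a range $R$. A range that is too short loses packets. A range that is too long is costly as well, since the density of concurrent links falls as $R^{-2}$.

Fan, Zhang and Ren \cite{fan} base their distributed scheduler on a sufficient value of $R$, obtained by summing interference over rings. Behind this calculation and its many relatives is one extremal question. Among all sets of senders with pairwise distances at least $R$, which causes the most interference at a receiver?

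The customary answer is the hexagonal lattice, because it is the densest packing \cite{fu1,fu2,ghosh}. Density does not settle the question, however. Nearby senders dominate the interference, and the lattice does not have the largest number of nearby senders. Take $R=1$. A lattice point has six other lattice points at distance less than $\sqrt3$. The center of a regular decagon with unit sides has ten vertices at distance $1.618\ldots<\sqrt3$. So the customary answer is false for some decreasing gain functions, and it cannot be proved by comparing the numbers of senders within each distance.

In this paper we prove that it is true for the standard gains. Let $\Lambda=\mathbb Z+e^{i\pi/3}\mathbb Z$. Suppose that the points of a planar set $X$ are at least $R$ apart, that $x_0\in X$, and that $|y-x_0|=\ell<R$. Theorem~\ref{thm:main} shows that for every $\alpha>2$,
\begin{equation}\label{eq:intro}
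\sum_{x\in X\setminus\{x_0\}}\frac1{|y-x|^{\alpha}}\le
\sum_{\lambda\in\Lambda\setminus\{0\}}\frac1{|R\lambda-\ell|^{\alpha}},
\end{equation}
and that equality forces $X$ to be a congruent copy of $R\Lambda$. The set $X$ need not be periodic or stationary, and the bound holds at each individual receiver. The power law can be replaced by any positive mixture of Gaussians with a finite lattice sum.

We then apply the theorem to carrier sensing with uniform power. The wider class of gains is needed here, because acknowledgements and fading lead to sums that are not power laws. We obtain necessary and sufficient conditions for a common range to be safe in every planar network. These cover the slotted data-ack protocol of \cite{fan} and the asynchronous model of \cite{fu1}. We also find the worst-case outage probability of a data packet under Rayleigh fading when $2<\alpha\le4$. One last consequence, on the largest possible spatial reuse, is conditional on a recent preprint \cite{openai}. No other result depends on that preprint.

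Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:worst} proves the extremal theorem. Section~\ref{sec:cs} derives the sensing ranges, Section~\ref{sec:num} evaluates them in an example, and Section~\ref{sec:concl} concludes.

\section{Related work}\label{sec:related}
Earlier bounds on the interference from separated senders are of two kinds.

The first kind starts from a hexagonal arrangement. Fu, Liew and Huang \cite{fu1,fu2} take the densest packing as the worst case and sum over its layers to get a safe range. Theirs is the closest formulation to ours, and Theorem~\ref{thm:main} supplies the extremal statement that their argument assumes. Chau et al.\ \cite{chau} use hexagonal rings to analyze cumulative power sensing. Ghosh and Krishnamachari \cite{ghosh} state the hexagonal worst case explicitly as an assumption. Haenggi \cite{haenggi} estimates the interference when the senders are known to form a lattice.

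The second kind counts senders in rings or disks, as in \cite{fan}. The count there is the number of senders that fit on a circle, and a ring can hold more: the first ring of the lattice contains twelve senders, not six. Feng and Baccelli \cite{feng1} give rigorous counting bounds in their spatial network calculus. Feng, Baccelli and Rosenberg \cite{feng2} sharpen them by using the empty region around the serving transmitter. These bounds apply to all bounded nonincreasing gains, but they are not tight for power laws. With $\alpha=4$, $R=1$ and $\ell=0$, the bound of \cite[Example 1]{feng2} is about $12.1$, while the maximum given by (\ref{eq:intro}) is about $7.71$.

Other extremal properties of the hexagonal lattice are known at fixed density. Among lattices, it minimizes the maximum of a Gaussian lattice sum \cite{montgomery} and maximizes its minimum \cite{bfs}. Cohn and Kumar \cite{cohn} conjectured that it minimizes the average energy among all configurations, for every completely monotone potential of squared distance. A proof is given in the preprint \cite{openai}. That is a lower bound on an average at fixed density. Carrier sensing needs an upper bound at a single point at fixed separation.

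Our proof draws on several earlier ideas. Baernstein \cite{baernstein} studied the heat kernel of the hexagonal torus and proved that it is smallest at the centers of the lattice triangles. Lemma~\ref{lem:mono} overlaps with his work, and we prove it for completeness. Confining the gradient of a heat flow to a cone is familiar from the hot spots problem \cite{banuelos}. The partition of the plane in Section~\ref{sec:fold} comes from the proof of Thue's packing theorem that Hales \cite{hales} presents, following an idea of Rogers. Gluing local comparison functions goes back at least to Ahlfors \cite{ahlfors}. To our knowledge, the new step is Lemma~\ref{lem:super}, which turns the lattice heat kernel into a supersolution on any packing.

\section{Network and interference models}\label{sec:model}
We identify the plane with $\mathbb C$, and write $z\cdot w$ for the Euclidean inner product and $B(x,r)$ for the open disk. A network is a finite set of links. Link $j$ has a sender $x_j$ and a receiver $y_j$ with $0<|x_j-y_j|\le d$, where $d$ is the maximum link length.

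Every node transmits with power $P$, and the gain over distance $r$ is $r^{-\alpha}$ with $\alpha>2$. Let $N\ge0$ be the noise power and $\beta>0$ the SINR threshold. A reception at a point $y$, over a link of length $\ell$, succeeds if and only if
\begin{equation}\label{eq:sinr}
\frac{P\ell^{-\alpha}}{N+P\sum_{z}|y-z|^{-\alpha}}\ge\beta,
\end{equation}
where $z$ runs over the transmitting nodes of the other links. We call the sum in (\ref{eq:sinr}) the interference. A link of length $d$ tolerates interference up to
\[
I_{max}=\frac{1}{\beta d^{\alpha}}-\frac NP,
\]
and shorter links tolerate more. We assume $I_{max}>0$.

A set is \emph{$R$-separated} if its distinct points are at distance at least $R$. Carrier sensing with range $R$ ensures that the active senders are $R$-separated. We consider three modes of operation.
\begin{enumerate}
\item \emph{Data only.} All senders transmit, and all receivers listen.
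\item \emph{Slotted data-ack.} The data phase is followed by a phase in which all receivers transmit and all senders listen, as in the protocol of \cite{fan}.
\item \emph{Asynchronous data-ack.} While a link receives at either of its ends, each other link may transmit from either one of its ends, as in \cite{fu1}.
\end{enumerate}
A range $R$ is \emph{safe} for a mode if all receptions of that mode satisfy (\ref{eq:sinr}) in every network with $R$-separated senders.

\section{The worst-case interference}\label{sec:worst}
We first reduce the problem to Gaussian gains. We then record some properties of the Gaussian lattice sum, define the folding map, and use it to compare an arbitrary set of senders with the lattice.

\subsection{Problem formulation}
Call $f:(0,\infty)\to(0,\infty]$ \emph{admissible} if
\begin{equation}\label{eq:adm}
f(r)=\int_{(0,\infty)}e^{-ur^2}\,d\nu(u)
\end{equation}
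for a nonzero positive measure $\nu$. The power law is admissible, since
\[
r^{-\alpha}=\frac1{\Gamma(\alpha/2)}\int_0^\infty e^{-ur^2}u^{\alpha/2-1}\,du .
\]
By Bernstein's theorem \cite{widder}, so is $F(r^2)$ whenever $F$ is nonzero, tends to zero at infinity, and is completely monotone, meaning $(-1)^kF^{(k)}\ge0$ for all $k\ge0$. Examples are $(h^2+r^2)^{-\alpha/2}$, $(1+r)^{-\alpha}$ and $e^{-\gamma r}r^{-\alpha}$ with $\gamma>0$.

Given an admissible $f$ and a length $\ell<R$, we want to maximize $\sum_{x\in X\setminus\{x_0\}}f(|y-x|)$. The maximum is over all $R$-separated sets $X$, finite or infinite, all $x_0\in X$, and all $y$ with $|y-x_0|=\ell$. Admissibility is invariant under scaling, so in the lemmas below we take $R=1$.

By (\ref{eq:adm}) it is enough to treat the heat kernels
\[
p_t(z)=\frac1{4\pi t}e^{-|z|^2/4t},\qquad t>0.
\]
Their lattice sum
\[
\Theta(z,t)=\sum_{\lambda\in\Lambda}p_t(z-\lambda)
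\]
is smooth, periodic and even in $z$. It satisfies $\partial_t\Theta=\Delta\Theta$, where $\Delta$ is the Laplacian.

\subsection{The lattice heat kernel}
Put $\rho=1/\sqrt3$ and $c=\rho e^{i\pi/6}$. The point $c$ is the center of the lattice triangle $0,1,e^{i\pi/3}$, and its real part is $1/2$. Let $T$ be the closed triangle with vertices $0,\frac12,c$. Let $T'$ be its mirror image, with vertices $1,\frac12,c$.

The reflections in the three sides of $T$ preserve $\Lambda$, and hence $\Theta$. The images of $T$ under the group that they generate tile the plane. The triangle $T\cup T'$ has an obtuse angle at $c$, so it contains the sector
\[
S=\{se^{i\psi}:0\le s\le\rho,\ 0\le\psi\le\pi/6\}.
\]
Write $z=z_1+iz_2$. The derivative along the counterclockwise rotation about a point $q$ is
\[
L_q=(z_1-q_1)\partial_2-(z_2-q_2)\partial_1 .
\]
It commutes with $\Delta$.

\begin{lemma}[Monotonicity]\label{lem:mono}
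For every $t>0$,
\begin{enumerate}
\item[(a)] $\partial_1\Theta\le0$ and $\partial_2\Theta\le0$ on $T$;
\item[(b)] $L_0\Theta\le0$ on $T\cup T'$;
\item[(c)] $L_c\Theta\ge0$ on $T'$;
\item[(d)] $\nabla\Theta(c,t)=0$ and $\partial_t\Theta(c,t)\ge0$;
\item[(e)] $L_0^2\Theta\ge0$ on the open segment from $0$ to $c$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $b$ be a smooth, radial, radially nonincreasing probability density supported in $B(0,\epsilon)$, with $\epsilon<1/4$. Let $u$ be the periodic solution of the heat equation with initial value $\sum_\lambda b(z-\lambda)$. It is smooth up to $t=0$ and has the same reflection symmetries as $\Theta$. For $t>0$ we have $u=b*\Theta$, so $\nabla u\to\nabla\Theta$ as $\epsilon\to0$. It therefore suffices to prove (a)--(c) for $u$.

All nonzero lattice points are at distance at least $1/2$ from $T$. Thus on $T$,
\begin{equation}\label{eq:init}
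\nabla u(z,0)=-\kappa(z)\,z\quad\text{with }\kappa(z)\ge0 .
\end{equation}

(a) The sides $\sigma_1=[0,\frac12]$, $\sigma_2=[\frac12,c]$ and $\sigma_3=[0,c]$ have unit directions $e_1=1$, $e_2=i$ and $e_3=e^{i\pi/6}$. For $j\ne k$ we have $0\le e_j\cdot e_k\le\sqrt3/2$. Each function $w_j=e_j\cdot\nabla u$ solves the heat equation. By (\ref{eq:init}) it is nonpositive on $T$ at time zero. Fix $t_1>0$ and let
\[
M=\max\Big\{0,\ \max_j\max_{T\times[0,t_1]}w_j\Big\}.
\]
On $\sigma_k$, symmetry gives $\nabla u=w_ke_k$. So for $j\ne k$,
\[
w_j=(e_j\cdot e_k)\,w_k\le\tfrac{\sqrt3}2M\quad\text{on }\sigma_k\times[0,t_1].
\]
The function $w_j$ is invariant under reflection in $\sigma_j$. Apply the maximum principle on the union of $T$ and its reflection in $\sigma_j$. The boundary of this union consists of the other two sides and their reflections, so $w_j\le\frac{\sqrt3}2M$ throughout. This holds for each $j$. Hence $M\le\frac{\sqrt3}2M$, and $M=0$.

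(b) The function $L_0u=z_1\partial_2u-z_2\partial_1u$ solves the heat equation. It vanishes on $T$ at time zero by (\ref{eq:init}), and on $\sigma_1$ and $\sigma_3$ by symmetry. On $\sigma_2$ it equals $\frac12\partial_2u\le0$. The maximum principle gives $L_0u\le0$ on $T$. On $T'$, reflecting (a) gives $\partial_1u\ge0$ and $\partial_2u\le0$. Since $z_1,z_2\ge0$ there, $L_0u\le0$ on $T'$ too.

(c) The function $L_cu$ solves the heat equation and vanishes on $\sigma_2$ and $\sigma_3$. On $\sigma_1$ it equals $c_2\partial_1u\le0$. At time zero it equals $-\kappa(z)(c_2z_1-c_1z_2)$, which is nonpositive on $T$. So $L_cu\le0$ on $T$. Reflection in $\sigma_2$ fixes $c$ and reverses orientation, which gives $L_cu\ge0$ on $T'$.

(d) By (a), $c$ minimizes $\Theta(\cdot,t)$ on $T$, and hence on the plane. Thus the gradient vanishes at $c$, and $\partial_t\Theta=\Delta\Theta\ge0$ there.

(e) Fix $0<s<\rho$. The function $\psi\mapsto(L_0\Theta)(se^{i\psi},t)$ is nonpositive on $[0,\pi/6]$ by (b), and is zero at $\pi/6$ by symmetry. So its derivative at $\pi/6$ is nonnegative.
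\end{IEEEproof}

\subsection{The folding procedure}\label{sec:fold}
Let $X$ be a nonempty $1$-separated set. For distinct $x_1,x_2,x_3\in X$ with centroid $g$, and any point $y$,
\begin{equation}\label{eq:three}
\begin{split}
\sum_{j}|y-x_j|^2&=3|y-g|^2+\frac13\sum_{j<k}|x_j-x_k|^2\\
&\ge1=3\rho^2 .
\end{split}
\end{equation}
Equality requires the three points to form a unit equilateral triangle.

\subsubsection{Tiles}
Call distinct $x,x'\in X$ \emph{close} if $|x-x'|<2\rho$. For such a pair, let $\phi_{xx'}=\arg(x'-x)$ and
\[
\theta_{xx'}=\arccos\frac{|x-x'|}{2\rho}\in(0,\pi/6].
\]
The part of the circle $\partial B(x,\rho)$ inside $B(x',\rho)$ is the open arc of half-angle $\theta_{xx'}$ around the direction $\phi_{xx'}$. For fixed $x$ these arcs are pairwise disjoint, because a common point would violate (\ref{eq:three}). Define
\begin{align*}
K_x&=\{y:|y-x|=\dist(y,X)\le\rho\},\\
\Omega&=\{y:\dist(y,X)>\rho\}.
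\end{align*}
The cell $K_x$ is the closed disk of radius $\rho$ about $x$, with a cap cut off along the chord of each arc. It is therefore a finite union of circular sectors and of isosceles triangles with apex $x$. A sector may be the whole disk. Split each isosceles triangle along its axis into two right triangles.

We call the sectors and the right triangles \emph{tiles}. They form a locally finite family with disjoint interiors, and their union is the complement of the open set $\Omega$.

\subsubsection{The map}
For a direction $\phi$ in the arc belonging to $x'$, let
\[
\tau_x(\phi)=\theta_{xx'}-|\phi-\phi_{xx'}|,
\]
where the absolute value denotes angular distance. For directions in none of the arcs, let $\tau_x(\phi)=0$. Then $\tau_x$ is continuous, with values in $[0,\pi/6]$. Define the \emph{folding map} $\Phi:\mathbb C\to S$ by $\Phi=c$ on $\Omega$ and
\begin{equation}\label{eq:fold}
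\Phi(x+se^{i\phi})=s\,e^{i(\pi/6-\tau_x(\phi))}\quad\text{on }K_x .
\end{equation}

\begin{lemma}[Properties of the folding]\label{lem:fold}
The map $\Phi$ is well defined and continuous, and $|\Phi(y)|=\min\{\dist(y,X),\rho\}$. On a right triangle with angle $\theta=\theta_{xx'}$ at $x$, it is an isometry onto the triangle $T_\theta$ with vertices
\[
0,\qquad c,\qquad m_\theta=\rho\cos\theta\;e^{i(\pi/6-\theta)} .
\]
If $\Omega$ is empty, then $X$ is congruent to $\Lambda$.
\end{lemma}
\begin{IEEEproof}
Formula (\ref{eq:fold}) is continuous on each cell. A point of $K_x$ with $s=\rho$ lies in none of the open arcs, so it is mapped to $c$. This matches the value on $\Omega$, and covers two cells that touch at a single point. The cells of a close pair meet along their common chord. There the two formulas agree, because reflection in the chord exchanges $x$ and $x'$. Local finiteness now gives continuity. The formula for $|\Phi|$ is immediate.

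On a right triangle, (\ref{eq:fold}) keeps the radius $s$ and replaces $\phi$ by $\pi/6-\theta\pm(\phi-\phi_{xx'})$, with a fixed sign. This is an isometry. It takes $x$ to $0$, the endpoint of the chord to $c$, and the midpoint of the chord to $m_\theta$.

Suppose that $\Omega$ is empty. Then all Voronoi cells of $X$ are bounded, and every Voronoi vertex is within distance $\rho$ of its three or more nearest points. By (\ref{eq:three}), any three of these form a unit equilateral triangle, so there are exactly three. The Delaunay tessellation is thus an edge-to-edge tiling by unit equilateral triangles. Its vertex set $X$ is congruent to $\Lambda$.
\end{IEEEproof}

\subsection{Interference analysis}
We compare the Gaussian sum over $X$ with the folded lattice sum
\[
v(y,t)=\Theta(\Phi(y),t).
\]

\begin{lemma}[The folded sum is a supersolution]\label{lem:super}
For every $t>0$ and every smooth $\zeta\ge0$ of compact support,
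\begin{equation}\label{eq:super}
\int_{\mathbb C}(\zeta\,\partial_tv-v\,\Delta\zeta)\ \ge\ \partial_t\Theta(c,t)\int_\Omega\zeta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We claim that on each tile $Q$, the function $v$ is smooth up to the boundary and satisfies
\begin{equation}\label{eq:tile}
\partial_tv\ge\Delta v\ \text{ in }Q,\qquad \partial_nv\ge0\ \text{ on }\partial Q .
\end{equation}
Here $n$ is the outward normal, and corners are ignored.

\emph{Right triangles.} By Lemma~\ref{lem:fold}, we may check (\ref{eq:tile}) for $\Theta$ on $T_\theta\subseteq S\subseteq T\cup T'$. The heat equation holds with equality. There are three sides to consider.
\begin{itemize}
\item On the hypotenuse $[0,c]$, symmetry gives $\partial_n\Theta=0$.
\item Seen from $0$, the triangle occupies the directions from $\pi/6-\theta$ to $\pi/6$. So on the leg $[0,m_\theta]$ we have $n=-iz/|z|$. By Lemma~\ref{lem:mono}(b), $\partial_n\Theta=-L_0\Theta/|z|\ge0$.
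\item The angle at $c$ is $\pi/2-\theta$. Seen from $c$, the triangle therefore occupies the directions from $7\pi/6$ to $5\pi/3-\theta$. Since $0<\theta\le\pi/6$, the direction of the leg $[c,m_\theta]$ lies in $[3\pi/2,5\pi/3)$. So this leg lies in the half-plane $z_1\ge1/2$, and hence in $T'$. On it $n=i(z-c)/|z-c|$. By Lemma~\ref{lem:mono}(c), $\partial_n\Theta=L_c\Theta/|z-c|\ge0$.
\end{itemize}

\emph{Sectors.} On a sector with center $x$ we have $v(y,t)=q(|y-x|,t)$, where $q(s,t)=\Theta(se^{i\pi/6},t)$. The function $q$ is even and analytic in $s$, so $q(|y-x|,t)$ is smooth in $y$, including at $x$. In polar coordinates, the heat equation for $\Theta$ gives
\begin{align*}
\partial_tv-\Delta v&=\partial_tq-\partial_s^2q-\frac1s\,\partial_sq\\
&=\frac1{s^2}(L_0^2\Theta)(se^{i\pi/6},t),
\end{align*}
which is nonnegative by Lemma~\ref{lem:mono}(e). The normal derivative vanishes on the straight sides because $v$ is radial. It vanishes on the arc because $\nabla\Theta(c,t)=0$. This proves (\ref{eq:tile}).

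Green's identity now gives, for each tile,
\begin{multline*}
\int_Q(\zeta\,\partial_tv+\nabla v\cdot\nabla\zeta)\\
=\int_Q\zeta\,(\partial_tv-\Delta v)+\int_{\partial Q}\zeta\,\partial_nv\ \ge0 .
\end{multline*}
On $\Omega$ we have $\nabla v=0$ and $\partial_tv=\partial_t\Theta(c,t)$. Since $v(\cdot,t)$ is continuous, smooth on each tile and constant on $\Omega$, it is locally Lipschitz. Hence $\int\nabla v\cdot\nabla\zeta=-\int v\,\Delta\zeta$ over the plane. Summing over the tiles and $\Omega$ gives (\ref{eq:super}).
\end{IEEEproof}

\begin{lemma}[Gaussian comparison]\label{lem:comp}
For all $y_0\in\mathbb C$ and $t_0>0$,
\begin{equation}\label{eq:comp}
\sum_{x\in X}p_{t_0}(y_0-x)\le\Theta(\Phi(y_0),t_0).
\end{equation}
The inequality is strict unless $X$ is congruent to $\Lambda$.
\end{lemma}
\begin{IEEEproof}
For $0<t<t_0$, put $\zeta_t(y)=p_{t_0-t}(y_0-y)$ and
\[
G(t)=\int_{\mathbb C}v(y,t)\,\zeta_t(y)\,dy .
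\]
Both $v$ and $\partial_tv$ are bounded when $t$ stays in a compact subset of $(0,\infty)$. So we may differentiate under the integral, and (\ref{eq:super}) extends to the Gaussian $\zeta_t$ by multiplying it with smooth cutoffs. Since $\partial_t\zeta_t=-\Delta\zeta_t$, Lemmas~\ref{lem:super} and \ref{lem:mono}(d) give
\begin{equation}\label{eq:G}
G'(t)\ge\partial_t\Theta(c,t)\int_\Omega\zeta_t\ \ge0 .
\end{equation}

As $t\uparrow t_0$, continuity of $v$ gives $G(t)\to v(y_0,t_0)$, which is the right side of (\ref{eq:comp}).

For the limit $t\downarrow0$, note that the disks $B(x,1/2)$, $x\in X$, are disjoint. On $B(x,1/2)$ we have $|\Phi(y)|=|y-x|$. Keeping only the term $\lambda=0$ of $\Theta$ gives $v(y,t)\ge p_t(y-x)$ there. Hence
\[
G(t)\ge\sum_{x\in X}\int_{B(x,1/2)}p_t(y-x)\,\zeta_t(y)\,dy .
\]
The term for $x$ tends to $p_{t_0}(y_0-x)$. By Fatou's lemma, $\lim_{t\downarrow0}G(t)$ is at least the left side of (\ref{eq:comp}). Since $G$ is nondecreasing, (\ref{eq:comp}) follows.

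If $X$ is not congruent to $\Lambda$, then $\Omega$ is nonempty by Lemma~\ref{lem:fold}. It is open, so $\int_\Omega\zeta_t>0$ for all $t$. Moreover $\Theta(c,t)\to0$ as $t\downarrow0$, while $\Theta(c,t_0)>0$. So $\partial_t\Theta(c,t)>0$ on some subinterval of $(0,t_0)$. By (\ref{eq:G}), $G$ increases strictly there.
\end{IEEEproof}

We can now solve the extremal problem.

\begin{theorem}[Worst-case interference]\label{thm:main}
Let $f$ be admissible and let $X\subset\mathbb C$ be $R$-separated. Let $x_0\in X$ and $|y-x_0|=\ell$, with $0\le\ell<R$. Then
\begin{equation}\label{eq:main}
\sum_{x\in X\setminus\{x_0\}}f(|y-x|)\le\sum_{\lambda\in\Lambda\setminus\{0\}}f(|R\lambda-\ell|).
\end{equation}
Equality holds for $X=R\Lambda$, $x_0=0$ and $y=\ell$. If the right side is finite, equality holds only if $X$ is congruent to $R\Lambda$.
\end{theorem}
\begin{IEEEproof}
Take $R=1$, fix $t>0$, and let $s=|\Phi(y)|$. The circular arc from the real point $s$ to $\Phi(y)$ lies in $S$. So Lemma~\ref{lem:mono}(b) gives $\Theta(\Phi(y),t)\le\Theta(s,t)$.

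Every point of $X\setminus\{x_0\}$ is at distance at least $1-\ell$ from $y$. If $\ell\le1/2$, it follows that $s=\ell$. If $\ell>1/2$, it follows that $1-\ell\le s\le\ell$. On the real interval $[0,1]$, the function $\Theta(\cdot,t)$ is symmetric about $1/2$, and it is nonincreasing on $[0,1/2]$ by Lemma~\ref{lem:mono}(a). In both cases, therefore, $\Theta(s,t)\le\Theta(\ell,t)$.

Combine these inequalities with Lemma~\ref{lem:comp}, and subtract $p_t(y-x_0)=p_t(\ell)$ from both sides. With $u=1/(4t)$ we get
\[
\sum_{x\in X\setminus\{x_0\}}e^{-u|y-x|^2}\le\sum_{\lambda\in\Lambda\setminus\{0\}}e^{-u|\lambda-\ell|^2}
\]
for every $u>0$. Integrating against $\nu$ gives (\ref{eq:main}). If $X$ is not congruent to $\Lambda$, the inequality is strict for every $u$. It stays strict after integration when the right side of (\ref{eq:main}) is finite.
\end{IEEEproof}

The folding map also controls receivers that are not in the worst direction.

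\begin{theorem}[Random link direction]\label{thm:dir}
Let $f$, $X$ and $x_0$ be as in Theorem~\ref{thm:main}, and let $0<\ell\le R/2$. Let $y$ be uniformly distributed on the circle $|y-x_0|=\ell$. For every level $I$, the probability that $\sum_{x\in X\setminus\{x_0\}}f(|y-x|)>I$ is at most its value for $X=R\Lambda$.
\end{theorem}
\begin{IEEEproof}
Take $R=1$ and let
\[
h(\tau)=\sum_{\lambda\in\Lambda\setminus\{0\}}f\big(|\ell e^{i(\pi/6-\tau)}-\lambda|\big).
\]
By Lemma~\ref{lem:mono}(b) and (\ref{eq:adm}), $h$ is nondecreasing on $[0,\pi/6]$. For the lattice, symmetry shows that the sum has the law of $h(U)$, with $U$ uniform on $[0,\pi/6]$.

For general $X$, the circle lies in $K_{x_0}$. Subtracting the term of $x_0$ in Lemma~\ref{lem:comp} and integrating against $\nu$ bounds the sum at $y=x_0+\ell e^{i\phi}$ by $h(\tau_{x_0}(\phi))$. Let $\theta_1,\theta_2,\dots$ be the half-angles of the arcs at $x_0$. They satisfy $\theta_j\le\pi/6$ and $\sum_j\theta_j\le\pi$. So for $0\le a\le\pi/6$,
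\begin{align*}
\Pr(\tau_{x_0}(\phi)>a)&=\frac1\pi\sum_j\max\{\theta_j-a,0\}\\
&\le\frac1\pi\sum_j\theta_j\Big(1-\frac{6a}\pi\Big)\le\Pr(U>a).
\end{align*}
Thus $U$ stochastically dominates $\tau_{x_0}(\phi)$, and the claim follows because $h$ is nondecreasing.
\end{IEEEproof}

In particular, for $\ell\le R/2$ the lattice minimizes the direction average of every nondecreasing function of the SINR, such as the Shannon rate.

\section{The carrier sensing rule}\label{sec:cs}
We return to the model of Section~\ref{sec:model}. Throughout this section, sums and products over $\lambda$ run over $\Lambda\setminus\{0\}$.

\subsection{Carrier sensing range calculation}
Carrier sensing separates the senders, but acknowledgements come from the receivers, which may be closer to a listening node by up to $d$. We account for this with the function
\begin{equation}\label{eq:fd}
f_d(r)=\sum_{k=0}^\infty\binom{\alpha+k-1}{k}d^k\,r^{-\alpha-k}.
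\end{equation}
It equals $(r-d)^{-\alpha}$ for $r>d$ and is infinite otherwise. As a positive sum of power laws, it is admissible. Define
\begin{align*}
J_1(R)&=\sum_\lambda|R\lambda-d|^{-\alpha},&&R>d,\\
J_2(R)&=\sum_\lambda(R|\lambda|-d)^{-\alpha},&&R>d,\\
J_3(R)&=\sum_\lambda(|R\lambda-d|-d)^{-\alpha},&&R>2d .
\end{align*}
The series converge locally uniformly because $\alpha>2$. Each distance $|R\lambda-d|$ is strictly increasing for $R>d$. So each $J_k$ decreases continuously and strictly from $\infty$ to $0$ on its domain.

\begin{theorem}[Exact safe range]\label{thm:range}
Let $\alpha>2$, $\beta>0$ and $I_{max}>0$. For $k=1,2,3$, let $R_k$ be the unique solution of $J_k(R_k)=I_{max}$. A range $R$ is safe for mode $k$ if and only if $R\ge R_k$.
\end{theorem}
\begin{IEEEproof}
Let $R\ge R_k$. Consider a network with $R$-separated senders, and one of its links, with sender $x_0$. Let $D$ be the closed disk of radius $d$ about $x_0$. It contains both ends of the link. It suffices to bound the interference at each reception by $J_k(R)$.

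\emph{Mode 1.} For $\gamma>0$, the function $|y|^{-\gamma}$ is subharmonic away from the origin. So $\sum_{j\ne0}|y-x_j|^{-\alpha}$ attains its maximum over $D$ on the boundary circle. There Theorem~\ref{thm:main}, with $\ell=d$, bounds it by $J_1(R)$.

\emph{Mode 2.} The distance $|y_0-x_j|$ in the data phase and the distance $|x_0-y_j|$ in the ack phase are both at least $|x_0-x_j|-d$. So in either phase the interference is at most $\sum_{j\ne0}f_d(|x_0-x_j|)$. Theorem~\ref{thm:main}, with $\ell=0$, bounds this by $J_2(R)$.

\emph{Mode 3.} At any $y\in D$, the interference is at most $\sum_{j\ne0}f_d(|y-x_j|)$, whichever ends of the other links transmit. Since $R>2d$, this function is finite on $D$, and it is subharmonic by (\ref{eq:fd}). Its maximum is on the boundary circle, where Theorem~\ref{thm:main} bounds it by $J_3(R)$.

Conversely, let $R<R_k$. Choose $R'\in(R,R_k)$ in the domain of $J_k$, so that $J_k(R')>I_{max}$. Some finite set of terms of this series already has a sum above $I_{max}$. Put senders at the corresponding points $R'\lambda$, and add a link from $0$ to $d$.

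In mode 1, the reception at $d$ fails wherever the other receivers are. In mode 2, place each other receiver at distance $d$ from its sender, in the direction of $0$. Then the acknowledgement at $0$ fails. In mode 3, place them in the direction of the point $d$, and let them all transmit. Then the data reception at $d$ fails. In each case the violation is strict, so it survives a small perturbation that makes all nodes distinct.
\end{IEEEproof}

\subsection{Rayleigh fading}
Now consider mode 1, and multiply all received powers by independent exponential random variables of mean one. The active senders are still $R$-separated. A range can then guarantee only a probability of success.

\begin{theorem}[Exact worst-case outage]\label{thm:fading}
Let $2<\alpha\le4$ and $R>d$. The infimum of the success probability of a data packet, over all links of all networks with $R$-separated senders, is
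\begin{equation}\label{eq:fading}
e^{-\beta Nd^\alpha/P}\prod_\lambda\Big(1+\frac{\beta d^\alpha}{|R\lambda-d|^{\alpha}}\Big)^{-1}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Averaging over the exponential variables shows that a link $(x_0,y_0)$ of length $\ell$ succeeds with probability
\[
e^{-\beta N\ell^\alpha/P}\prod_{j\ne0}\big(1+\beta\ell^\alpha|y_0-x_j|^{-\alpha}\big)^{-1}.
\]
Put $\kappa=\beta d^\alpha$ and $f(r)=\log(1+\kappa r^{-\alpha})$. Since $\ell\le d$, this probability is at least
\[
\exp\Big(-\frac{\kappa N}P-\sum_{j\ne0}f(|y_0-x_j|)\Big).
\]
We check that $f$ is admissible. For $w>0$,
\[
\log\Big(1+\frac\kappa{w^2}\Big)=\int_0^\infty e^{-uw}\,\frac{2(1-\cos(\sqrt\kappa\,u))}{u}\,du ,
\]
since the two sides have the same derivative in $w$ and both vanish at infinity. Substitute $w=(r^2)^{\alpha/4}$. For $0<\gamma\le1$, the function $\xi\mapsto e^{-u\xi^\gamma}$ is completely monotone. As $\alpha/4\le1$ and the weight in the integral is nonnegative, $f$ is a completely monotone function of $r^2$. It tends to zero at infinity, so it is admissible.

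Also, $f$ is a convex function of $\log r$. Hence $\sum_{j\ne0}f(|y-x_j|)$ is subharmonic on the disk $|y-x_0|\le d$, and is largest on its boundary. Theorem~\ref{thm:main}, with $\ell=d$, now shows that (\ref{eq:fading}) is a lower bound. It is approached by the link from $0$ to $d$ when the senders fill larger and larger finite parts of $R\Lambda$.
\end{IEEEproof}

\subsection{Performance analysis}
Could a centralized scheduler, which sees all sender positions and adds up their interference, admit denser sets than carrier sensing does? Call a locally finite set of senders \emph{robust} if all receptions of mode 2 succeed wherever the receivers lie within distance $d$ of their senders. By Theorem~\ref{thm:range}, applied to finite subsets, every $R_2$-separated set is robust.

Write $X_L=X\cap B(0,L)$. We say that $X$ has density $\delta$ if $|X_L|/(\pi L^2)\to\delta$ as $L\to\infty$. We use the following statement of universal optimality, which is the main theorem of the preprint \cite{openai} after rescaling.

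\smallskip
\noindent(U) \emph{Suppose that $X$ has density $2/(\sqrt3a^2)$ for some $a>0$, and that $f$ is a completely monotone function of squared distance. Then}
\[
\liminf_{L\to\infty}\frac1{|X_L|}\sum_{x\in X_L}\sum_{x'\in X_L\setminus\{x\}}f(|x-x'|)\ge\sum_\lambda f(a|\lambda|).
\]

\begin{theorem}[Peak spatial reuse, conditional on (U)]\label{thm:reuse}
Assume (U). If a robust set has density $\delta$, then $\delta\le2/(\sqrt3R_2^2)$. This value is attained by $R_2\Lambda$, which carrier sensing with the safe range $R_2$ admits.
\end{theorem}
\begin{IEEEproof}
Let $X$ be robust and let $x\in X$. No other sender is within distance $d$ of $x$, since its receiver could then be placed arbitrarily near $x$. In particular $\delta$ is finite. Give $x$ a link of length $d$, and point all other links at $x$, also with length $d$. The acknowledgement at $x$ succeeds, so
\[
\sum_{x'\in X\setminus\{x\}}f_d(|x-x'|)\le I_{max}.
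\]
We may assume $\delta>0$, and write $\delta=2/(\sqrt3a^2)$. Apply (U) to the partial sums of (\ref{eq:fd}) and pass to the limit. This gives $\sum_\lambda f_d(a|\lambda|)\le I_{max}$. Hence $a>d$ and $J_2(a)\le J_2(R_2)$, so $a\ge R_2$.
\end{IEEEproof}

Under (U), then, the pairwise rule with the exact range loses no peak density against any scheduler that must allow for all receiver positions. This concerns the densest set that the rule admits. Random contention need not select that set.

\section{Numerical results}\label{sec:num}
Table~\ref{tab:ranges} evaluates Theorem~\ref{thm:range} for $\alpha=4$, $\beta=10$ and $N=0$. We summed the nearest lattice shells directly and estimated the remaining terms. The entries are rounded, and no proof depends on them.

\begin{table}[!h]
\centering
\caption{Sensing ranges in units of the maximum link length}
\label{tab:ranges}
\begin{tabular}{lcc}
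\hline
Mode & Earlier range & Smallest safe range\\
\hline
Data only & $6.23$ to $12.46$ \cite{fan} & $3.23$\\
Slotted data-ack & -- & $3.88$\\
Asynchronous data-ack & $5.27$ \cite{fu1} & $4.18$\\
\hline
\end{tabular}
\end{table}

The range of \cite{fan} is computed for the data phase, and varies with the rounding of the length diversity. In the asynchronous mode, replacing $5.27d$ by $R_3$ raises the largest admitted density of senders by a factor of about $1.6$. By Theorem~\ref{thm:range}, any range below $R_3$ fails in some finite network.

\section{Conclusion}\label{sec:concl}
Among planar sets of equal-power senders with a given separation $R$, the hexagonal lattice causes the most interference on a link of any length below $R$. This holds for every power law with $\alpha>2$, and more generally for every positive mixture of Gaussians. It determines the smallest safe common carrier sensing range under the physical interference model, with and without acknowledgements. For $2<\alpha\le4$ it also determines the worst-case outage of a data packet under Rayleigh fading. Our argument does not cover fading with $\alpha>4$, unequal powers, or networks in three dimensions.

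\end{document}
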